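# The Isomorphic Bound for Empirical Risk Minimization Is Attained by Every Concept Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of an empirical minimizer is bounded by the level $r_n^*$ above which random coordinate projections are isomorphisms. For a given measure, this bound can be arbitrarily loose. We ask whether it can remain loose, for a given class, when both sides are maximized over the measure. For classification without noise we prove that it cannot. If the class has VC-dimension $d$, both maxima are of order $\Gamma_n/n$, where $\Gamma_n$ is the logarithm of the largest number of error patterns with at most $d$ errors on $n$ points. We also determine the leading constants: whenever $\Gamma_n\to\infty$, the ratio of the two maxima tends to $34.56\ldots$, whatever the class. As a consequence we obtain the sample complexity of empirical risk minimization for every concept class, up to absolute constants, and confirm a conjecture of Zhivotovskiy and Hanneke.

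**Keywords:** empirical risk minimization, isomorphic coordinate projections, local complexity, sample complexity, $\epsilon$-nets, relative approximations.

## 1 Introduction

Most error bounds for empirical risk minimization are proved by comparing empirical means with expectations on a large part of the class. Bartlett, Mendelson and Philips [3] (see also [2]) determined how far such a comparison can go. There is a level $r_n^*$ above which a random coordinate projection is an isomorphism and below which it is not, and this level bounds the error of every empirical minimizer. They also showed that the bound may be far from the truth: for each $n$, they constructed a class and a measure with $r_n^*=1/4$ and an error of order $1/n$. In general, this loss cannot be detected from the coordinate projection [4].

In these examples the measure is chosen together with the class. A learner, however, chooses only the class. It is therefore natural to ask whether a *class* can be better than its isomorphic bound, in the sense that its largest error over all measures is of smaller order than its largest $r_n^*$. We answer this question for classification without noise.

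For the worst class of VC-dimension $d$, both quantities are of order $d\log(en/d)/n$ [5, 1, 17]. For an individual class, to our knowledge, even the order of the error was not known. Hanneke [13] showed that, up to constants, it lies between $(d+\log s)/n$ and $d\log(es/d)/n$, where $s$ is the smaller of $n$ and the star number of the class. These estimates can differ by a factor of order $d$. Zhivotovskiy and Hanneke [21] gave an upper bound in terms of local packing numbers, and conjectured that it is the correct order for the worst empirical minimizer. In computational geometry, the number of small traces of a set system is used to bound the size of its $\epsilon$-nets from above [6, 16]. We show that a count of this kind gives matching upper and lower bounds for random samples, in every set system.

The setting is as follows. Let $H$ be a class of binary functions on $\mathcal X$, and let the labels be given by $h^*\in H$. The loss class consists of the indicators of the error sets
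$$\mathcal A=\{\{x:h(x)\ne h^*(x)\}:h\in H\}.$$
Thus $\mathcal A$ is an arbitrary family of sets containing $\emptyset$. We assume that it has VC-dimension $d<\infty$ and contains a set other than $\emptyset$ and $\mathcal X$. To avoid questions of measurability we take it to be countable.

Let $X_1,\dots,X_n$ be independent with law $P$, and let $P_n$ be their empirical measure. The largest error of an empirical minimizer is
$$\hat e_n=\sup\{PA: A\in\mathcal A,\ P_nA=0\}.$$
Let $F=\{\alpha 1_A:A\in\mathcal A,\ 0\le\alpha\le1\}$ be the star-shaped hull of the loss class. The complexity and the fixed point of [3] are
$$\xi_n(r)=\mathbb E\sup\{|Pf-P_nf|:f\in F,\ Pf=r\},\qquad r_n^*=\inf\{r>0:\xi_n(r)\le r/4\},$$
where an empty supremum is $0$. In our setting,
$$\frac{\xi_n(r)}r=\mathbb E\Delta_n(r),\qquad \Delta_n(r)=\sup_{A\in\mathcal A,\ PA\ge r}\left|\frac{P_nA}{PA}-1\right|.$$
The coordinate projection is an $\epsilon$-isomorphism above level $r$ exactly when $\Delta_n(r)\le\epsilon$. The quantities to be compared are
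$$\bar e_n=\sup_P\mathbb E\hat e_n\qquad\text{and}\qquad \bar r_n=\sup_P r_n^*.$$

For $n\ge d$, let $e^{\Gamma_n}$ be the largest number of sets $A\cap S$ with at most $d$ elements, over all $S$ with $|S|\le n$. Put $\psi(\theta)=(1+\theta)\log(1+\theta)-\theta$. We prove that $\bar e_n$ and $\bar r_n$ are within absolute constant factors of $\Gamma_n/n$, and that
$$n\bar e_n=\Gamma_n+O\big(\sqrt{d\,\Gamma_n}\big),\qquad \psi(1/4)\,n\bar r_n=\Gamma_n+O\big(\sqrt{d\,\Gamma_n}\big),$$
again with absolute constants. A similar result holds for every distortion $\epsilon\le1/2$. In the worst case over $P$, the sample size needed for an $\epsilon$-isomorphism above level $r$ is of the order of $\epsilon^{-2}$ times the sample size needed merely to hit every set of measure at least $r$.

## 2 Preliminaries

The letters $c,C,C_0,\dots$ denote positive absolute constants, and $c,C$ may change from line to line. A *trace* on $S\subset\mathcal X$ is a set $A\cap S$ with $A\in\mathcal A$.

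**Definition 1.** *For $0<r\le1$, let*
$$\Gamma(r)=\max_{|S|\le d/r}\ \log\big|\{A\cap S:\ A\in\mathcal A,\ |A\cap S|\le d\}\big|.$$

Thus $\Gamma_n=\Gamma(d/n)$. The function $\Gamma$ is non-increasing, and $d\log2\le\Gamma(r)\le d\log(e/r)$. When $r$ is fixed we write $\Gamma=\Gamma(r)$ and $g=3\Gamma/d>2$. Since $\log g\le\sqrt g$, for every $a\ge0$,
$$|a-\Gamma|\le Cd\log g\quad\Longrightarrow\quad|\sqrt a-\sqrt\Gamma|\le C\sqrt{3d}.\tag{1}$$

**Definition 2.** *A sample is an $r$-net if it meets every $A\in\mathcal A$ with $PA\ge r$. Let $N(r)$ be the least $n$ such that, for every $P$, the sample is an $r$-net with probability at least $1/2$. Let $N(r,\epsilon)$ be the least $n$ such that $\xi_n(r)\le\epsilon r$ for every $P$.*

The ratio $\xi_n(r)/r$ is non-increasing in $r$ and, by Jensen's inequality, in $n$. On $[0,1]$ we have $\theta^2/4\le\psi(\theta)\le\theta^2/2$, and $\sqrt\psi$ is increasing and $1$-Lipschitz. Also, $\psi(\theta)\le\theta^2$ for all $\theta>-1$.

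We use one half of the phase transition in [3, Theorem 4], specialized to our class.

**Theorem 1 ([3]).** *There is an absolute constant $c_0$ with the following property. If $0<t<z<1$, $nrt^2\ge c_0$ and $\mathbb E\Delta_n(r)\ge z+t$, then $\Pr\{\Delta_n(r)>z\}\ge1-1/e$.*

We also need Pajor's form of the Sauer–Shelah lemma.

**Theorem 2 ([20]).** *A family $\mathcal G$ of subsets of a finite set shatters at least $|\mathcal G|$ sets.*

By Hoeffding's comparison theorem [14], the inequalities of Bennett and Bernstein hold for a sample drawn without replacement from a finite population with empirical measure $Q$. That is, for $\theta,y>0$,
$$\Pr\{|P_nA-QA|>\theta v\}\le2e^{-nv\psi(\theta)}\qquad\text{if }QA\le v,\tag{2}$$
$$\Pr\{n|P_nf-Qf|>2\sqrt{nvy}+2y\}\le2e^{-y}\qquad\text{if }|f|\le1,\ Qf^2\le v.\tag{3}$$
Finally, multinomial counts $\nu_1,\dots,\nu_\kappa$ satisfy Mallows' inequality [18], $\Pr\{\max_i\nu_i<t\}\le\prod_i\Pr\{\nu_i<t\}$.

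Our first lemma shows that the traces with at most $d$ elements control the traces of every size. It will be important that $\Gamma(r)$ appears with coefficient one.

**Lemma 1.** *Let $0<r\le1$, $t\ge1$ and $|S|\le td/r$. The number of traces on $S$ with at most $td$ elements is at most $(11t)^de^{\Gamma(r)}$. In particular,*
$$\Gamma(r/t)\le\Gamma(r)+d\log(11t).\tag{4}$$

**Proof:** For $r>1/2$ the Sauer–Shelah bound $(2et)^d$ suffices, so let $r\le1/2$. Let $\mathcal G$ be the family of traces in question. Every set $T$ shattered by $\mathcal G$ has at most $d$ elements and is contained in some $G_T\in\mathcal G$.

Form $U\subset S$ by keeping each point independently with probability $\lambda=1/(4t)$. Then
$$\Pr\{G_T\cap U=T\}\ge\lambda^d(1-\lambda)^{td}\ge\left(\frac3{16t}\right)^d.$$
Independently of this event, Markov's inequality gives $|U\setminus G_T|\le d/(2r)$ with probability at least $1/2$. If both events occur, then $|U|\le d/r$ and $T$ is a trace on $U$. For any given $U$, this can happen for at most $e^{\Gamma(r)}$ sets $T$. Taking expectations and using Theorem 2, we get $\frac12(3/(16t))^d|\mathcal G|\le e^{\Gamma(r)}$. ■

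Dudley's extraction argument [9] turns this count into a packing estimate, related to the shallow packing lemma of [10].

**Lemma 2.** *Let $Q$ be a probability measure, $r\le u\le1$ and $0<\delta\le1$. If $A_1,\dots,A_M\in\mathcal A$ satisfy $QA_i\le2u$ and $Q(A_i\triangle A_j)>\delta u$ for $i\neq j$, then*
$$\log M\le\Gamma(r)+Cd\log(g/\delta).$$

**Proof:** Put $a=\log(2M)$ and draw $s=\lceil2a/(\delta u)\rceil$ independent points from $Q$. Note that $su\le4a/\delta$. The probability that two of the sets have the same trace is at most $M^2e^{-2a}/2=1/8$. Each set contains more than $8su$ of the points with probability at most $1/4$, so the probability that more than half of the sets do so is at most $1/2$.

Some sample therefore carries at least $M/2$ distinct traces with at most $8su$ elements. Lemma 1, with $t=1+32a/(\delta d)$, gives
$$a\le\Gamma+d\log(C/\delta)+d\log\Big(1+\frac a{2d}\Big).$$
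The last term is at most $a/2$, whence $a\le Cdg/\delta$. Substituting this into the last term proves the claim. ■

For the lower bounds we extract a regular configuration from the traces counted by $\Gamma$.

**Definition 3.** *Let $U_1,\dots,U_k$ be disjoint finite subsets of $\mathcal X$. A nonempty set $\mathcal T\subset U_1\times\dots\times U_k$ is a tree of type $(\kappa_1,\dots,\kappa_k)$ if each prefix of length $j-1$ occurring in $\mathcal T$ has exactly $\kappa_j$ extensions of length $j$ occurring in $\mathcal T$. The elements of $\mathcal T$ are called branches and are identified with the sets of their entries. The tree is realized by $\mathcal A$ if, for some point $x_0\notin\bigcup_jU_j$, every branch is a trace on $\{x_0\}\cup\bigcup_jU_j$.*

No branch contains $x_0$, so this point can carry any unused mass.

**Lemma 3.** *For $0<r\le1/8$, the class $\mathcal A$ realizes a tree with $k\le d$ and $|U_j|\le1/(2r)$, for which $L=\sum_j\log\kappa_j$ satisfies*
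$$\sqrt L\ge\sqrt{\Gamma(r)}-C\sqrt d.$$

**Proof:** If $e^\Gamma<4$, a tree consisting of one point suffices. Otherwise let $S$ attain the maximum in Definition 1, and discard the traces $\emptyset$ and $S$. At least $e^\Gamma/(2d)$ of the remaining traces have a common size $k$, with $1\le k\le d$ and $k<|S|$. Some $x_0\in S$ lies outside at least a fraction $1/(d+1)$ of them.

Let $m=\lfloor1/(2r)\rfloor$, so that $|S|\le3dm$. Place $S\setminus\{x_0\}$ in an array with $3d$ rows and $m$ columns by a uniformly random injection, and let $U_j$ be the set of points in row $j$. A given $k$-element set has one point in each of $U_1,\dots,U_k$ with probability at least $k!/(3d)^k\ge e^{-3d}$. For some placement we thus obtain a family of traces $\mathcal W\subset U_1\times\dots\times U_k$ with
$$\Gamma-Cd\le\log|\mathcal W|\le\Gamma.$$

Let $D(\mathcal W)\subset\mathbb N^k$ be the set of types of the trees contained in $\mathcal W$. We claim that $|D(\mathcal W)|=|\mathcal W|$; this is the count behind the "lex game" of [12]. It is clear for $k=1$. In general, let $\mathcal W_x$ be the section of $\mathcal W$ at $x\in U_1$. Then $(\kappa_1,\kappa')\in D(\mathcal W)$ if and only if $\kappa'\in D(\mathcal W_x)$ for at least $\kappa_1$ points $x$. Hence $|D(\mathcal W)|=\sum_x|D(\mathcal W_x)|$, and the claim follows by induction.

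Choose a type in $D(\mathcal W)$ with the largest $L$, and note that $L\le\Gamma$. For $s>0$,
$$|\mathcal W|\le\sum_{\kappa\in\mathbb N^k}\Big(\frac{e^L}{\kappa_1\cdots\kappa_k}\Big)^{1+s}\le e^{(1+s)L}(1+1/s)^d.$$
Taking $s=d/\Gamma$ gives $L\ge\Gamma-Cd\log g$, and (1) completes the proof. ■

When $\Gamma$ is of order $d$, the standard argument with a shattered set [11] is enough.

**Lemma 4.** *Let $0<r\le1/8$ and $0<\epsilon\le1/2$. Then $N(r)\ge cd/r$ and $N(r,\epsilon)\ge cd/(r\epsilon^2)$.*

**Proof:** Let $k=\max\{1,d-1\}$. There are points $x_0,\dots,x_k$ on which every subset of $\{x_1,\dots,x_k\}$ is a trace. In both constructions below, the unused mass is put on $x_0$.

Give each of $x_1,\dots,x_k$ mass $2r/k$. If $n\le k/(16r)$, then with probability at least $3/4$ the sample contains at most $k/2$ of these points. The others form a trace of mass at least $r$. This proves the first claim.

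For the second, let $k'=\max\{1,\lfloor k/2\rfloor\}\ge d/4$, and give each of $x_1,\dots,x_k$ mass $p=r/k'$. Let $\nu$ be binomial with parameters $n,p$, and put $\lambda=np$. We claim that
$$\xi_n(r)/r\ge\mathbb E(\nu-\lambda)_+/\lambda.$$
For $k=1$, use the trace $\{x_1\}$. Otherwise form $k'$ disjoint pairs and take the more frequently sampled point of each pair, which gives a trace of mass $r$. The counts $\nu,\nu'$ of a pair satisfy $\mathbb E(\nu-\nu'\mid\nu)=(\nu-\lambda)/(1-p)$. By Jensen's inequality, $\mathbb E\max\{\nu,\nu'\}\ge\lambda+\mathbb E(\nu-\lambda)_+$, as required.

If $\lambda<1/2$, then $\mathbb E(\nu-\lambda)_+=\lambda\Pr\{\nu=0\}>\lambda/2$. If $\lambda\ge1/2$, a comparison of second and fourth moments gives $\mathbb E(\nu-\lambda)_+\ge c\sqrt\lambda$. Hence $\xi_n(r)\le\epsilon r$ forces $\lambda\epsilon^2\ge c$. ■

## 3 Isomorphic coordinate projections in the worst case

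We first determine the sample size at which coordinate projections become $\epsilon$-isomorphisms for all measures.

**Theorem 3.** *For $0<r\le1/8$ and $0<\epsilon\le1/2$,*
$$\Big|\sqrt{r\,\psi(\epsilon)\,N(r,\epsilon)}-\sqrt{\Gamma(r)}\Big|\le C\sqrt d,\qquad c\,\frac{\Gamma(r)}{r\epsilon^2}\le N(r,\epsilon)\le C\,\frac{\Gamma(r)}{r\epsilon^2}.$$

The second assertion follows from the first and Lemma 4. Since $\Gamma(r)\le d\log(e/r)$, it is a class-by-class form of the bound of Li, Long and Srinivasan [17].

### The upper estimate

We combine chaining, as in [17], with a long auxiliary sample, as in [8, 15]. Throughout, $\eta=\sqrt{d/(nr)}$. When $\eta\le1/2$, we put $K=\lceil\eta^{-2}\rceil$, extend the sample to $Kn$ independent points, and denote their empirical measure by $Q$. Given $Q$, the original sample is drawn without replacement from these $Kn$ points.

**Lemma 5.** *Let $\eta\le1/2$, and let $A$ be a set with $PA\ge r$, chosen as a function of $X_1,\dots,X_n$. With conditional probability at least $1/2$,*
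$$|QA-PA|\le\eta^2\big(|P_nA-PA|+2PA\big).$$

**Proof:** Let $P'$ be the empirical measure of the added points, of which there are at least $Kn/2$. By Chebyshev's inequality, with probability at least $1/2$,
$$|P'A-PA|\le2\sqrt{PA/(Kn)}\le2\eta^2PA,$$
since $Knr\ge\eta^{-4}$. Now use $Q=K^{-1}P_n+(1-K^{-1})P'$. ■

**Proof of the upper estimate in Theorem 3:** Fix $P$ and suppose that
$$\sqrt{nr\psi(\epsilon)}\ge\sqrt\Gamma+C_1\sqrt d,\tag{5}$$
where $C_1$ is large, so that $\eta$ is small. We must show that $\mathbb E\Delta_n(r)\le\epsilon$. The other constants in the proof do not depend on $C_1$.

Condition on $Q$, identify sets with their traces on its support, and put $v(A)=\max\{QA,r\}$. For $i\ge0$ with $u=2^ir\le1$, let
$$\mathcal A_i=\{A:u\le v(A)<2u\},\qquad\mu=nu.$$
Put $\delta_j=4^{-j}g^{-2}$, and let $J$ be the least $j\ge0$ with $\delta_j\mu\le d$. For $j<J$, let $\mathcal N_j$ be a maximal subset of $\mathcal A_i$ whose mutual distances $Q(A\triangle B)$ exceed $\delta_ju$. Let $\mathcal N_J=\mathcal A_i$. Then
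$$\log|\mathcal N_j|\le\Lambda_j:=\Gamma+C_0d(j+\log g),\qquad0\le j\le J.$$
For $j<J$ this is Lemma 2. For $j=J$ it is Lemma 1 with $t=2K\mu/d\le4\delta_J^{-2}$.

Define $\epsilon_0>0$ by $nr\psi(\epsilon_0)=\Lambda_0+5$. By (1), (5) and the properties of $\psi$,
$$\epsilon_0\le\epsilon-(C_1-C)\eta,\qquad\epsilon_0\le C\eta\sqrt g.\tag{6}$$
By (2), except with probability $2e^{-5\cdot2^i}$, every $B\in\mathcal N_0$ satisfies
$$|P_nB-QB|\le\epsilon_0v(B).$$

For $j<J$, link each element of $\mathcal N_{j+1}$ to an element of $\mathcal N_j$ at distance at most $\delta_ju$. Put
$$y_j=\Lambda_{j+1}+i+j+5\le C(1+i)\,dg\,2^j.$$
By (3), except with probability $2e^{-i-j-5}$, the increment of $n(P_n-Q)$ along each of these links is at most $2\sqrt{\delta_j\mu y_j}+2y_j$ in absolute value. For $j<J$ we have $g2^j<\sqrt{\mu/d}$. Summing two geometric series,
$$\sum_{j<J}\big(\sqrt{\delta_j\mu y_j}+y_j\big)\le C(1+i)\sqrt{d\mu}=C(1+i)2^{-i/2}\eta\mu\le C\eta\mu.$$

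The links lead from any $A\in\mathcal A_i$ to some $B\in\mathcal N_0$ with $v(B)\le v(A)+2u/g^2$, and $\epsilon_0/g^2\le C\eta$ by (6). The exceptional probabilities, summed over $i$ and $j$, are less than $1/4$. So with probability at least $3/4$,
$$|P_nA-QA|\le\epsilon_1\,v(A)\quad\text{for all }A\in\mathcal A,\qquad\text{where }\epsilon_1=\epsilon_0+C\eta\le1.\tag{7}$$

We now return to $P$. Suppose that (7) holds, and that a set $A$ with $PA\ge r$ satisfies the inequality of Lemma 5. Put $D=|P_nA/PA-1|$. Since $v(A)\le PA+|QA-PA|$, we get $D\le\epsilon_1+2\eta^2(D+2)$, and hence $D\le\epsilon_1+12\eta^2$. Applying Lemma 5 to a set that violates this bound, whenever there is one, gives
$$\Pr\{\Delta_n(r)>\epsilon_1+12\eta^2\}\le2\Pr\{(7)\text{ fails}\}\le1/2.$$
Theorem 1, with $t=\sqrt{c_0}\,\eta$ and $z=\epsilon_1+12\eta^2+t$, now yields $\mathbb E\Delta_n(r)\le\epsilon_0+C\eta$. By (6), this is at most $\epsilon$ if $C_1$ is large enough. ■

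### The lower estimate

We will descend the tree of Lemma 3, always moving to the most frequently sampled point. The next lemma estimates the gain in one step.

**Lemma 6.** *Let $\nu_1,\dots,\nu_\kappa$ be the numbers of sample points at $\kappa$ distinct atoms, each of mass $p\le1/8$, and put $\lambda=np$. If $0<\theta\le1$ and $\sqrt{\lambda\psi(\theta)}\le\sqrt{\log\kappa}-5$, then*
$$\mathbb E\max_i\nu_i\ge(1+\theta)\lambda-4\sqrt\lambda.$$

**Proof:** Put $y=\sqrt{\lambda\psi(\theta)}$ and $q=(1+\theta)p$. Then $\theta\sqrt\lambda\le2y$ and $py^2\le p\log\kappa\le1$. The log-likelihood ratio of $\mathrm{Bin}(n,q)$ to $\mathrm{Bin}(n,p)$ is an affine function with slope in $[0,2\theta]$. Its value at $nq$ is
$$np\,\psi(\theta)+n(1-p)\,\psi\Big(\frac{-\theta p}{1-p}\Big)\le y^2+8.$$
By Chebyshev's inequality, $\mathrm{Bin}(n,q)$ gives mass at least $1/2$ to the interval $nq\pm2\sqrt\lambda$. Therefore
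$$\Pr\{\nu_1\ge nq-2\sqrt\lambda\}\ge\tfrac12e^{-y^2-8y-8}\ge2y/\kappa,$$
where we used $\log\kappa\ge(y+5)^2$.

By Mallows' inequality, $\max_i\nu_i<nq-2\sqrt\lambda$ with probability at most $e^{-2y}$. On that event we use the bound $nq-\max_i\nu_i\le\theta\lambda+|\nu_1-\lambda|$. It follows that
$$nq-\mathbb E\max_i\nu_i\le2\sqrt\lambda+2ye^{-2y}\sqrt\lambda+\sqrt\lambda\le4\sqrt\lambda.\qquad■$$

**Proof of the lower estimate in Theorem 3:** Take the tree of Lemma 3, and put $a_j=(\sqrt{\log\kappa_j}-5)_+^2$ and $a=\sum_ja_j$. By the triangle inequality in $\mathbb R^k$,
$$\sqrt a\ge\sqrt L-5\sqrt d\ge\sqrt\Gamma-C\sqrt d.$$
We may assume that $a>0$. Give each point of $U_j$ mass $p_j=ra_j/a$, and put the remaining mass on $x_0$. Every branch then has mass $r$.

Suppose that $0<\theta\le1$ and $nr\psi(\theta)\le a$. Construct a branch by choosing at level $j$, among the $\kappa_j$ available extensions, the point sampled most often. The available points are determined by the counts on $U_1,\dots,U_{j-1}$. Given those counts, the counts on $U_j$ are exchangeable. The selected count is therefore distributed as the maximum over a fixed set of $\kappa_j$ points of $U_j$. Since $np_j\psi(\theta)\le a_j$, Lemma 6 applies at every level with $a_j>0$, and
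$$\xi_n(r)\ge\theta r-\frac4n\sum_j\sqrt{np_j}\ge(\theta-4\eta)r.\tag{8}$$

Now let $n=\max\{N(r,\epsilon),\lceil100d/r\rceil\}$. Then $\xi_n(r)\le\epsilon r$ and $\theta=\epsilon+5\eta\le1$. By (8) we must have $nr\psi(\theta)>a$, and so
$$\sqrt{nr\psi(\epsilon)}\ge\sqrt{nr\psi(\theta)}-5\sqrt d\ge\sqrt\Gamma-C\sqrt d.$$
Replacing $n$ by $N(r,\epsilon)$ changes the left side by at most $C\sqrt d$. ■

## 4 Direct estimates for empirical minimizers

The greedy construction finds a set whose empirical measure is atypical. An empirical minimizer, however, must miss the sample altogether, and a single level at which all the available points have been sampled would stop the construction.

We avoid this by changing the measure. We choose a random branch and delete it from the support. The sample then certainly misses this branch, but carries too little information to identify it. It must therefore miss other branches as well, including some that are nearly disjoint from the deleted one and have kept nearly all their mass.

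The comparison of a planted and an unplanted sample used below comes from the proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik [19]. There it is iterated, at the cost of a logarithmic factor. Here one step suffices, because the planted law is itself the law of an independent sample from an admissible measure.

**Theorem 4.**

1. *If $0<r\le1$ and $nr\ge4d$, then for every $P$,*
$$\Pr\{\text{the sample is not an $r$-net}\}\le(Cnr/d)^{2d}\,e^{\Gamma(r)-nr}.\tag{9}$$
2. *If $0<r\le1/8$ and $\sqrt{nr}\le\sqrt{\Gamma(r)}-C\sqrt d$, then there is a finitely supported $P$ for which $\Pr\{\hat e_n\ge r\}\ge3/4$ and $\mathbb E\hat e_n\ge r$.*

*Consequently, for $0<r\le1/8$,*
$$\Big|\sqrt{rN(r)}-\sqrt{\Gamma(r)}\Big|\le C\sqrt d,\qquad c\,\frac{\Gamma(r)}r\le N(r)\le C\,\frac{\Gamma(r)}r.$$

**Proof:** For the first part, suppose that $PA\ge r$ and $P_nA=0$. By Lemma 5, with conditional probability at least $1/2$ we have $nQA\ge nr-3d$.

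Condition on $Q$. For an integer $l\ge0$, consider the traces with $l\le nQA-(nr-3d)<l+1$. Each has at most $K(nr+l)$ elements. By Lemma 1 with $t=K(nr+l)/d$, their number is at most
$$\big(22(nr/d)^2\big)^d\,e^{\Gamma+l/4}.$$
Each is missed by the original sample with probability at most $(1-QA)^n\le e^{-nr+3d-l}$. Summing over $l$ and multiplying by $2$ gives (9).

For the second part, take the tree $\mathcal T$ of Lemma 3, which has $e^L$ branches. If the constant in the hypothesis is large enough, then $\sqrt L\ge\sqrt{nr}+10\sqrt d$. Set
$$\alpha=\sqrt{24d/L}\le\tfrac12,\qquad w=\frac r{1-\alpha}\le2r,\qquad\beta=1-\frac{nw}L\ge\alpha.$$
Let $P^0$ give mass $w\log\kappa_j/L$ to each point of $U_j$, and the remaining mass to $x_0$. This is possible because $w|U_j|\le1$ for all $j$. Every branch has mass $w$. Moreover, $nw^2\le wL\le k\le d$, so
$$e^L(1-w)^n\ge e^{L-nw-nw^2}\ge e^{\beta L-d}.$$

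For a branch $z$, let $P^z$ be $P^0$ conditioned on the complement of $z$. Choose $z\in\mathcal T$ uniformly and draw the sample from $P^z$. Let $V\ge1$ be the number of branches missed by the sample, and let $z'$ be one of them, chosen uniformly. The law of the sample has density $V/(e^L(1-w)^n)$ with respect to $(P^0)^{\otimes n}$. Hence, for every $v>0$,
$$\Pr\{V\le v\}\le v\,e^{d-\beta L}.\tag{10}$$

Define the overlap of a branch $b$ with $z$ by
$$\ell(b)=\sum_{j:\,b_j=z_j}\log\kappa_j.$$
Then
$$P^z(b)\ge w\big(1-\ell(b)/L\big),\tag{11}$$
so, given $z$, the branch $b$ is missed with probability at most $e^{-(1-\beta)(L-\ell(b))}$.

Fix the set $I$ of levels at which $b$ agrees with $z$. This determines $\ell(b)$, and at most $\prod_{j\notin I}\kappa_j=e^{L-\ell(b)}$ branches have this agreement set. There are at most $2^d$ sets $I$. Thus the number $V_t$ of missed branches with overlap at least $t$ satisfies
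$$\mathbb EV_t\le2^de^{\beta(L-t)}.$$
Taking $v=e^{\beta(L-t/2)}$ in (10), we obtain
$$\Pr\{\ell(z')\ge t\}=\mathbb E\frac{V_t}V\le\Pr\{V\le v\}+\frac{\mathbb EV_t}v\le2e^{d-\alpha t/2}.$$

Integration gives $\mathbb E\ell(z')\le(2d+4)/\alpha\le6d/\alpha=\alpha L/4$. Fix a branch $z$ for which the conditional expectation satisfies the same bound, and let $P=P^z$. By (11), $\hat e_n\ge w(1-\ell(z')/L)$. Therefore $\mathbb E\hat e_n\ge w(1-\alpha/4)\ge r$. By Markov's inequality, $\hat e_n\ge w(1-\alpha)=r$ with probability at least $3/4$.

Finally, if $\sqrt{nr}\ge\sqrt\Gamma+C_1\sqrt d$, then $nr-\Gamma\ge C_1\sqrt{d\,nr}$. For large $C_1$, the right side of (9) is then at most $1/2$. Together with the second part and Lemma 4, this gives the estimates for $N(r)$. ■

Theorems 3 and 4 show that, for every class, all $r\le1/8$ and all $\epsilon\le1/2$,
$$c\,N(r)/\epsilon^2\le N(r,\epsilon)\le C\,N(r)/\epsilon^2.$$
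We can now answer the question of the introduction.

**Theorem 5.** *For every $n\ge1$,*
$$c\,\bar r_n\le\bar e_n\le C\,\bar r_n.$$
*For $n\ge d$, both $\bar e_n$ and $\bar r_n$ lie between $c\,\Gamma_n/n$ and $C\,\Gamma_n/n$, and*
$$\Big|\sqrt{n\bar e_n}-\sqrt{\Gamma_n}\Big|\le C\sqrt d,\qquad\Big|\sqrt{\psi(1/4)\,n\bar r_n}-\sqrt{\Gamma_n}\Big|\le C\sqrt d.\tag{12}$$
*In particular, if $\Gamma_n\to\infty$, then*
$$\lim_{n\to\infty}\frac{\bar r_n}{\bar e_n}=\frac1{\psi(1/4)}=34.56\ldots$$

**Proof:** If $n\ge N(r,1/4)$, then $\bar r_n\le r$. Otherwise $\bar r_n\ge r$, because $\xi_n(r)/r$ is non-increasing. Also, $\bar e_n\ge r/2$ if $n<N(r)$. Lemma 4 therefore shows that $\bar e_n$ and $\bar r_n$ are at least $c\min\{1,d/n\}$. Both are at most $1$. It thus suffices to prove (12), and only for $n\ge C_2d$.

Put $y_\pm=(\sqrt{\Gamma_n}\pm C_1\sqrt d)^2$ with $C_1$ large. Since $\Gamma_n\le d\log(en/d)$, we can choose $C_2$ so that $y_+/(n\psi(1/4))\le1/8$.

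For $r\ge d/n$ we have $\Gamma(r)\le\Gamma_n$. Theorem 3 at $r=y_+/(n\psi(1/4))$ then gives $\psi(1/4)\,n\bar r_n\le y_+$. By (9), for $y\ge y_+$,
$$\Pr\{n\hat e_n>y\}\le(Cy/d)^{2d}e^{\Gamma_n-y}\le e^{-(y-y_+)/2},$$
so $n\bar e_n\le y_++2$.

For the lower bounds we may assume that $\sqrt{\Gamma_n}\ge(C_1+1)\sqrt d$. Let $r$ be either $y_-/n$ or $y_-/(n\psi(1/4))$. In both cases $d\le nr\le35\,\Gamma_n$. By (4) with $t=nr/d$, and by (1),
$$\sqrt{\Gamma(r)}\ge\sqrt{\Gamma_n}-C\sqrt d,$$
where $C$ does not depend on $C_1$. The second part of Theorem 4 gives $n\bar e_n\ge y_-$, and Theorem 3 gives $\psi(1/4)\,n\bar r_n\ge y_-$. ■

The condition $\Gamma_n\to\infty$ holds exactly when there are arbitrarily large finite sets on which every singleton is a trace. One direction is immediate. For the other, apply the sunflower lemma to the traces of size at most $d$ and take one point from each nonempty petal.

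## 5 Discussion

We first return to a concept class $H$ with an unknown target. Let $\Gamma^H(r)$ be the maximum of $\Gamma(r)$ over $h^*\in H$.

**Corollary 1.** *Let $H$ have finite VC-dimension and at least three elements, and let $0<r\le1/8$ and $0<\delta\le1/2$. Consider the least $n$ such that, for every $P$ and every $h^*\in H$, with probability at least $1-\delta$ all consistent hypotheses have error less than $r$. Up to absolute constant factors, this $n$ equals*
$$\frac{\Gamma^H(r)+\log(1/\delta)}r.$$

**Proof:** The upper bound follows from (9). Theorem 4 gives the lower bound $c\,\Gamma^H(r)/r$. A single error set of mass $r$ is missed with probability $(1-r)^n$, which gives the lower bound $c\log(1/\delta)/r$. ■

The conjecture of Zhivotovskiy and Hanneke follows as well. Without noise, their bound [21] on the expected error is $C\gamma_n/n$. Here $\gamma_n$ is the largest integer $\gamma$ with the following property: for some $n$ points, some $h^*\in H$ and some $s\ge\gamma$, the Hamming ball of radius $s$ around $h^*$ contains at least $e^\gamma$ hypotheses that are $s/2$-separated. If there is no such positive integer, $\gamma_n=1$.

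**Corollary 2.** *For $H$ as in Corollary 1 and $n\ge d$, we have $\sup_{h^*\in H}\bar e_n\ge c\,\gamma_n/n$. Hence the bound of [21] is attained by every concept class, up to an absolute constant.*

**Proof:** If $\gamma_n>d$, apply Lemma 2 to the empirical measure of the $n$ points, with $r=d/n$, $u=\min\{1,s/n\}$ and $\delta=1/4$. This gives $\gamma_n\le C\,\Gamma^H(d/n)$. If $\gamma_n\le d$, the same inequality holds because $\Gamma\ge d\log2$. Now use Theorem 5. ■

As an example, let $\mathcal A$ consist of $\emptyset$ and the rational half-spaces of $\mathbb R^p$, where $p\ge2$ is fixed. The number of traces of size at most $d=p+1$ on $n$ points is $O(n^{\lfloor p/2\rfloor})$ [7]. On the vertices of a cyclic polytope, every set of $\lfloor p/2\rfloor$ points is a trace. Thus $\Gamma_n=\lfloor p/2\rfloor\log n+O_p(1)$, and
$$\bar e_n\sim\lfloor p/2\rfloor\,\frac{\log n}n.$$
The leading constant is about half the VC-dimension.

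Three further examples show the limits of Theorem 5.

First, the supremum over $P$ is necessary, even for classes of sets. Let $P$ be uniform on $\mathcal X=\{1,\dots,10n\}$. Let $\mathcal A$ consist of $\emptyset$ and the sets $\mathcal X\setminus T$ with $T\subset\{1,\dots,5n\}$ and $|T|\le n$. Taking $T$ to be the part of the sample in the first half of $\mathcal X$ shows that $r_n^*\ge0.9$. On the other hand, $\hat e_n=0$ with probability $1-2^{-n}$.

Second, the error term in (12) cannot be replaced by $o(\sqrt d)$. For the class of all subsets of a $d$-point set, $\Gamma_n=d\log2$. However, $\mathbb E\hat e_n=\sum_xP\{x\}(1-P\{x\})^n\le d/(en)$ for every $P$.

Third, the theorem does not extend to all bounded nonnegative losses. Consider the class on $\mathbb N$ formed by $0$ and the functions $1-\frac121_T$ with $T$ finite. For every measure, its only empirical minimizer is $0$. Yet its star-shaped hull has $r_n^*\ge0.9$ under the uniform measure on $10n$ points.
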